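\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}
\usepackage{algorithmicx,algorithm}
\usepackage{geometry}
\usepackage{hyperref}
\biboptions{sort&compress}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newdefinition{rmk}{Remark}[section]
\newdefinition{defn}{Definition}[section]
\newproof{pf}{Proof}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{Scaling beats switching in the transition from Adam to SGD: worst-case rates for stochastic convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Training can pass from Adam to stochastic gradient descent (SGD) by switching between them or, as in DSTAdam, by averaging their learning rates. We prove that the two operations have different worst-case complexity. We study unconstrained stochastic convex problems with bounded gradients, whose minimizer is the sum of a part that is easy for Adam and a part that is easy for SGD. With tuned step sizes and a slowly varying second moment, DSTAdam has dimension-free error $\mathcal O(W^{-1/2})$ if the weight of Adam starts near $1/2$ and decays over $W$ steps, and $\mathcal O(W^{-1/3})$ with the original weight. In contrast, there is a problem in dimension $\mathcal O(K^4T^3)$ on which every method with $K$ stages of Adam or SGD has error $\Omega(K^{-1/2})$ after $T$ steps, however its step sizes, momentum and switching times are adapted. This order is attained. For fixed $K$ and deterministic schedules, the worst-case error in dimension $d$ is $\Theta(\min\{1,d^{1/6}T^{-1/2}\})$, so switching costs a factor of order $d^{1/3}$ in the number of steps. The dimension-free guarantee is also lost if the learning rates are averaged geometrically or harmonically. A polynomial separation already occurs in noiseless support vector regression.
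\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{S:1}

Stochastic gradient descent (SGD) \cite{robbins} uses one learning rate for all coordinates. AdaGrad \cite{duchi} and Adam \cite{kingma} divide the learning rate of each coordinate by the typical size of its gradient. Neither choice dominates the other. On convex problems, the standard guarantee of SGD is good when the solution lies in a small Euclidean ball, and that of the adaptive methods is good when it lies in a small box \cite{duchi,levy}.

Transition methods try to obtain the advantages of both in one run. Keskar and Socher \cite{keskar} switch from Adam to SGD once, and later work selects switches from training signals \cite{pandey}. Luo et al.\ \cite{luo} clip the learning rate of Adam between two converging bounds; see \cite{savarese} for a corrected analysis. One can also reduce the degree of adaptivity \cite{padam,anon} or enlarge the stability constant \cite{choi}. Zeng, Liu, Jiang and Xu \cite{zeng} argued that the transition operation itself deserves study. Their algorithm, DSTAdam, takes a weighted arithmetic mean of the two learning rates and lets the weight of Adam decay exponentially. They observed good performance, but their regret bound does not distinguish the method from SGD or from a hard switch. Recent theory separates the two pure optimizers \cite{jin,sahu} and describes the implicit bias of the transition caused by the stability constant \cite{fan}. We know of no published result showing that a gradual transition converges faster than a well-tuned hard one.

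In this paper, we prove such a separation and determine its size. We consider convex problems whose solution lies in the sum of a box and a ball, so that both optimizers are needed. A scaling transition of length $W$ can reach error $\mathcal O(W^{-1/2})$ in every dimension, provided that its second moment varies slowly (Theorem~\ref{thm:upper}). Our main results are the lower bounds. In high dimension, the optimal worst-case error of a hard transition with $K\le T$ stages is of order $K^{-1/2}$, whatever the number $T$ of steps (Theorem~\ref{thm:switch}). With a bounded number of stages and deterministic schedules, the worst-case error has the same order as with no transition at all, and the loss is a factor $d^{1/3}$ in the number of steps (Theorem~\ref{thm:dim}). We also find that a transition must have the right shape: a power mean of the two learning rates admits a dimension-free rate exactly when its exponent is positive (Corollary~\ref{cor:means}).

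Several ideas come from earlier work. Cutkosky \cite{cutkosky} observed that adding two online learners competes with sums of their comparators. Our upper bound combines this principle with the treatment of momentum in \cite{alacaoglu}. The lower bounds start from the maximum of affine functions of Nemirovski and Yudin \cite{nemirovski}. We divide its pieces between two optimizers in the way that Arjevani and Shamir \cite{arjevani} divide a chain between two machines. The new difficulty is that each optimizer updates every coordinate and may take arbitrarily large steps. We overcome it with a block of noisy coordinates that records the step sizes, and whose role resembles that of the wall function in \cite{bubeck}. The rate $K^{-1/2}$ also occurs in switching-constrained online optimization \cite{chen}. There the iterate may change only $K$ times, whereas here it changes at every step.

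\section{Preliminaries}
\label{S:2}

\noindent\textbf{Notation.} Products, quotients, powers, absolute values and inequalities of vectors are taken coordinatewise. We write $[T]=\{1,\dots,T\}$ and $x_+=\max\{x,0\}$. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

\medskip
\noindent\textbf{Optimization problem.} Let $f$ be a convex function on a Euclidean space, with a minimizer $\theta^*$. All methods start at $\theta_1=0$. At step $t$, an oracle returns a vector $g_t$ such that
\[
\E[g_t\mid\text{past}]\in\partial f(\theta_t),\qquad |g_t|\le s,
\]
where $s$ is a fixed vector of positive scales. We call it a \emph{sign oracle} if $|g_t|=s$ always. The constants in the classical $T^{-1/2}$ rates are $\|s\|_1\|\theta^*\|_\infty$ for adaptive methods and $\|s\|_2\|\theta^*\|_2$ for SGD. We use the quantity
\begin{equation}\label{eq:C}
\mathcal C=\min_{u+w=\theta^*}\big\{\|s\|_1\|u\|_\infty+\|s\|_2\|w\|_2\big\},
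\end{equation}
which is at most the smaller of the two. Let $\mathcal P_d$ be the class of problems of dimension at most $d$ with $\mathcal C\le1$. For these problems,
\begin{equation}\label{eq:init}
f(0)-f(\theta^*)\le\sum_i s_i|\theta_i^*|\le1 .
\end{equation}
The error after $T$ steps is
\[
\Err_T=\min_{t\le T+1}\E f(\theta_t)-f(\theta^*).
\]
Our upper bounds are proved for explicit weighted averages of the values $\E f(\theta_t)$, so they also hold for the corresponding averaged iterates. No algorithm has worst-case error of smaller order than $T^{-1/2}$, even on $\mathcal P_1$ \cite{nemirovski}.

\medskip
\noindent\textbf{A framework for transition methods.} The lower bounds concern instances of Algorithm~\ref{alg:generic}. The weights $\pi_{t,k}$ allow arbitrary nonnegative momentum, including resets. The rule for $v_t$ covers the bias-corrected second moment of Adam for every $\beta_2$, as well as moving averages started from $v_0=s^2$. Table~\ref{table:1} lists the operations that we compare.

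\begin{algorithm}[htbp]
\caption{Coordinatewise transition method}\label{alg:generic}
\begin{algorithmic}[1]
\For{$t=1$ to $T$}
\State Obtain $g_t$ from the oracle at $\theta_t$
\State $m_t=\sum_{k\le t}\pi_{t,k}\,g_k$ with scalars $\pi_{t,k}\ge0$
\State Let $v_t$ be a convex combination of $s^2,g_1^2,\dots,g_t^2$
\State $\eta_t=\varphi_t(\sqrt{v_t})$, where $\varphi_t\ge0$ is applied to each coordinate
\State $\theta_{t+1}=\theta_t-\eta_tm_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{table}[htbp]
\centering
\caption{Worst-case error of tuned transitions when the dimension is unrestricted. The conditions are given in Section~\ref{S:4}.}\label{table:1}
\begin{tabular}{|l|c|l|}
\hline Operation & Error & Result\\
\hline Arithmetic mean, length proportional to $T$ & $\Theta(T^{-1/2})$ & Theorem~\ref{thm:upper}(a)\\
\hline Switching with $K\le T$ stages & $\Theta(K^{-1/2})$ & Theorem~\ref{thm:switch}\\
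\hline Geometric or harmonic mean, monotone schedule & $\Theta(1)$ & Corollary~\ref{cor:means}(b)\\
\hline Clipping with bounds of bounded ratio & $\Theta(1)$ & Corollary~\ref{cor:means}(c)\\
\hline
\end{tabular}
\end{table}

\section{Scaling and switching algorithms}
\label{S:3}

We use DSTAdam without projection and without the factor $1/\sqrt t$, which its authors also omit in practice \cite{zeng}. With $m_0=0$, its update is
\begin{equation}\label{eq:dst}
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, &\quad v_t&=\beta_{2t}v_{t-1}+(1-\beta_{2t})g_t^2,\\
r_t&=(r_u-r_l)(1-t/T)+r_l, &\quad \eta_t&=\rho_t\,\alpha/\sqrt{v_t}+(1-\rho_t)\,r_t,
\end{aligned}
\end{equation}
and $\theta_{t+1}=\theta_t-\eta_tm_t$. Here $\alpha>0$ and $0\le r_l\le r_u$. Bias correction of $v_t$ corresponds to $\beta_{2t}=(\beta_2-\beta_2^t)/(1-\beta_2^t)$. When $\rho_t$ is proportional to $\rho^t$, we call $W=1/(1-\rho)$ the \emph{length} of the transition.

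\begin{defn}
A \emph{hard transition with $K$ stages} is an instance of Algorithm~\ref{alg:generic} in which $[T]$ splits into at most $K$ intervals, each consisting only of Adam steps $\eta_t=a_t/(\sqrt{v_t}+\epsilon)$ or only of SGD steps $\eta_t=b_t$. Here $a_t,b_t\ge0$ are scalars, $\epsilon\ge0$ is fixed, and a step with zero denominator is taken to be zero. The choices at step $t$ may depend on the problem, on all observations up to and including step $t$, and on private randomness. The transition is \emph{scheduled} if the stages and the numbers $a_t,b_t,\pi_{t,k}$ are deterministic. They may still be tuned to the problem.
\end{defn}

Adam and SGD have one stage, and a single switch has two.

\begin{rmk}
The separation comes from three groups of coordinates, with small, medium and large gradients. Noise in the medium group limits the step size of both optimizers. Under this limit, Adam moves the small group but hardly moves the large group, and SGD does the opposite. The objective requires the small and large groups to advance in turn. A stage of either optimizer therefore makes a bounded number of advances, while the sum of the two learning rates keeps both groups moving.
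\end{rmk}

\section{Convergence Analysis of the Transitions}
\label{S:4}

All proofs are given in the appendices. Adam need not converge for a fixed $\beta_2$ \cite{reddi}, and we place the following condition on the second moment for some $L\ge1$:
\[
\textbf{(V).}\quad s^2/L\le v_t\le s^2\ \text{ for } t\le W,\qquad v_{t+1}\le e^{L/W}v_t\ \text{ for } t<W,\qquad\text{almost surely.}
\]

\begin{thm}\label{thm:upper}
Run DSTAdam on a problem in $\mathcal P_d$ with $\beta_1\in[0,1)$, $\alpha=\tau/\|s\|_1$ and $r_u=\tau/\|s\|_2^2$. Let $\rho=1-1/W$ for an integer $2\le W\le T/2$, and assume \textbf{\emph{(V)}}. Then the following hold with $C$ depending only on $L$ and $\beta_1$.
\begin{itemize}
\item[(a)] If $\rho_t=\rho^t/2$ and $\tau=W^{-1/2}$, then $\Err_T\le CW^{-1/2}$.
\item[(b)] If $\rho_t=\rho^t$ and $\tau=W^{-1/3}$, then $\Err_T\le CW^{-1/3}$.
\end{itemize}
\end{thm}

\begin{rmk}\label{rmk:V}
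Condition \textbf{(V)} can be guaranteed in advance. For a sign oracle with bias correction, $v_t=s^2$, so it holds with $L=1$ for every $\beta_2$. For a general oracle, suppose that $\nu s^2\le v_0\le s^2$ and $\beta_{2t}\ge1-1/(2W)$. Then $\nu s^2/2\le v_t\le s^2$ for $t\le W$, and
\[
v_{t+1}\le v_t+\frac{s^2}{2W}\le\Big(1+\frac1{\nu W}\Big)v_t .
\]
Thus \textbf{(V)} holds with $L=2/\nu$. In particular, taking $v_0=s^2$ and $W=\lfloor T/2\rfloor$ in part (a) gives the optimal rate $T^{-1/2}$ on all of $\mathcal P_d$.
\end{rmk}

For a hard transition, the number of stages takes the place of $W$.

\begin{thm}\label{thm:switch}
Let $1\le K\le T$.
\begin{itemize}
\item[(a)] There is a problem in $\mathcal P_d$ with $d\le CK^4T^3$ and a sign oracle on which, with probability at least $1-e^{-T}$, every hard transition with $K$ stages satisfies
\[
f(\theta)-f(\theta^*)\ge\frac1{40\sqrt K}\qquad\text{for all }\theta\in\operatorname{span}\{\theta_1,\dots,\theta_{T+1}\}.
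\]
\item[(b)] For every $d$ and every problem in $\mathcal P_d$, a hard transition with $K$ stages that chooses between Adam and SGD by coin tosses has $\Err_T\le C/\sqrt K$.
\end{itemize}
\end{thm}

The event in part (a) depends only on the random seeds of the oracle. The bound therefore holds even if the step sizes, momentum and switching times are chosen with hindsight, and it holds for every averaging scheme. On the same problem, Theorem~\ref{thm:upper} applies to DSTAdam with bias-corrected $v_t$ and any fixed $\beta_1,\beta_2$.

The next theorem gives the exact dependence on the dimension, at every accuracy.

\begin{thm}\label{thm:dim}
Let $K,T\ge1$ and $d\ge256K$.
\begin{itemize}
\item[(a)] There is a problem in $\mathcal P_d$ with a sign oracle on which every scheduled hard transition with $K$ stages has
\[
\Err_T\ge\frac c{\sqrt K}\min\Big\{1,\frac{d^{1/6}}{K^{2/3}\sqrt T}\Big\}.
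\]
\item[(b)] On every problem in $\mathcal P_d$, either Adam alone or SGD alone, with parameters depending only on $s$, $d$ and $T$, has $\Err_T\le C\min\{1,d^{1/6}/\sqrt T\}$.
\end{itemize}
\end{thm}

For fixed $K$ and all sufficiently small $\varepsilon$, a scheduled hard transition thus needs $\Theta(d^{1/3}\varepsilon^{-2})$ steps in the worst case to reach error $\varepsilon$. The scaling transition needs $\Theta(\varepsilon^{-2})$.

The same construction determines how long a gradual transition must last and which mean it must use. In the lower bounds below, $v_t$ is as in Algorithm~\ref{alg:generic}.

\begin{cor}\label{cor:length}
Let $\rho\in(0,1)$, $W=1/(1-\rho)$, and let $\rho_t=\rho^t$ or $\rho_t=\rho^t/2$. For every $T$ there is a problem in $\mathcal P_d$, with $d\le CT^7$, on which DSTAdam has
\[
\Err_T\ge\frac{c}{\sqrt{W\log(2T)}}
\]
for all choices of $\alpha,r_u,r_l,\beta_1$ and $\beta_2$.
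\end{cor}

Hence Theorem~\ref{thm:upper}(a) is sharp in $W$ up to a factor $\sqrt{\log(2T)}$. The rule $\rho^T=10^{-8}$, proposed on empirical grounds in \cite{zeng}, makes $W$ proportional to $T$. Up to the logarithm, this proportionality is necessary for the optimal rate.

\begin{cor}\label{cor:means}
Replace the learning rate in \eqref{eq:dst} by the power mean
\[
\eta_t=\Big(\rho_t\big(\alpha/\sqrt{v_t}\big)^q+(1-\rho_t)r_t^q\Big)^{1/q},
\]
read as the weighted geometric mean when $q=0$.
\begin{itemize}
\item[(a)] If $q>0$, Theorem~\ref{thm:upper}(a) remains true, with $C$ depending also on $q$.
\item[(b)] For every $T$ there is a problem in $\mathcal P_d$, with $d\le CT^6$, on which $\Err_T\ge1/80$ for every $q\le0$ and all nonincreasing sequences $\rho_t\in(0,1)$ and $r_t>0$. This remains true if each $\eta_t$ is multiplied by an arbitrary positive scalar.
\item[(c)] Suppose instead that $\eta_t$ is obtained by clipping $\alpha/\sqrt{v_t}$ to an interval $[\eta_l(t),\eta_u(t)]$ with $\eta_u(t)\le\Lambda\eta_l(t)$, where $\Lambda\ge1$. Then $\Err_T\ge1/80$ on a problem in $\mathcal P_d$ with $d\le C\Lambda^3T^3$.
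\end{itemize}
\end{cor}

\section{A regression example}
\label{S:5}

The separation also occurs for a standard loss with its usual sample gradients. Consider one-pass support vector regression, with test risk
\[
f(\theta)=\E\big(|\ip x\theta-y|-\Delta\big)_+ .
\]
At each step a fresh example $(x,y)$ is drawn. The gradient is $\operatorname{sgn}(\ip x\theta-y)\,x$ if $|\ip x\theta-y|>\Delta$, and zero otherwise.

\begin{thm}\label{thm:svr}
For all $K,T\ge1$ there are $\Delta>0$ and a distribution with noiseless labels $y=\ip x{\theta^*}$ such that the problem belongs to $\mathcal P_d$ with $d\le CK^4T^3$, and the following holds. Every hard transition with $K$ stages and $\epsilon=0$ satisfies, with probability at least $1/2$,
\[
\min_{t\le T+1}f(\theta_t)\ge\frac c{K^{5/2}\sqrt{\log(2T)}} .
\]
\end{thm}

Take $K=2$ and $T$ of order $d^{1/3}$. A single switch, even with adaptive step sizes and an adaptive switching time, then needs $\Omega(d^{1/3})$ examples to reach expected test risk $c/\sqrt{\log d}$. By Theorem~\ref{thm:upper}(a) and Remark~\ref{rmk:V}, DSTAdam with $v_0=s^2$ and $\beta_2=1-1/(2W)$ needs $\mathcal O(\log d)$ examples.

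\section{Conclusion}
\label{S:6}

On convex problems that need both Adam and SGD, the transition operation determines the worst-case rate. Arithmetic scaling can attain the optimal dimension-free rate. A bounded number of scheduled switches loses a factor of order $d^{1/3}$ in the number of steps. In high dimension, switching attains the optimal rate only if it occurs at a constant fraction of all steps.

These are worst-case statements for nonsmooth, unconstrained problems. They do not cover projections or separate learning rates for different layers, and they make no claim about deep networks. We have not determined the best exponent in Theorem~\ref{thm:upper}(b), or the exact dependence on $K$ in Theorem~\ref{thm:dim} when $d$ is smaller than $K^4T^3$.

\newpage
\section*{Appendices}
\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}
\numberwithin{equation}{section}

\section{Proofs of the upper bounds}\label{app:A}

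We begin with a weighted regret inequality. Write $\|x\|_{[t]}^2=\sum_ix_i^2/\eta_{t,i}$.

\begin{lem}\label{lem:regret}
Let $m_t$ be as in \eqref{eq:dst} and $\theta_{t+1}=\theta_t-\eta_tm_t$. Suppose that $\eta_t>0$ and $\sum_i\eta_{t,i}s_i^2\le Q$ for $t\le W$, and that $\eta_{t+1}\ge\chi\eta_t$ for $t<W$, where $\chi\in(0,1]$. Then for every vector $\vartheta$ and all $1\le k\le l\le W$,
\[
\sum_{t=k}^l\chi^t\ip{g_t}{\theta_t-\vartheta}+\frac{\chi^l}4\|\theta_{l+1}-\vartheta\|_{[l]}^2
\le C\Big(\|\theta_k-\vartheta\|_{[k]}^2+(l-k+1)Q\Big),
\]
where $C$ depends only on $\beta_1$.
\end{lem}

\begin{pf}
Put $e_t=\theta_t-\vartheta$, $X_t=\ip{m_t}{e_t}$, $Y_t=\ip{m_t}{e_{t+1}}$ and $Q_t=\sum_i\eta_{t,i}m_{t,i}^2$. Since $|m_t|\le s$, we have $X_t-Y_t=Q_t\in[0,Q]$. Expanding the square gives
\[
2X_t=\|e_t\|_{[t]}^2-\|e_{t+1}\|_{[t]}^2+Q_t .
\]
The vectors $\chi^t/\eta_t$ are nonincreasing, so
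\begin{equation}\label{eq:tele}
2\sum_{t=k}^l\chi^tX_t\le\|e_k\|_{[k]}^2-\chi^l\|e_{l+1}\|_{[l]}^2+(l-k+1)Q .
\end{equation}
Let $h=\beta_1/(1-\beta_1)$. Then $g_t=m_t+h(m_t-m_{t-1})$, and hence
\[
\ip{g_t}{e_t}=X_t+hQ_t+h(Y_t-Y_{t-1}).
\]
Summation by parts gives
\[
\sum_{t=k}^l\chi^t(Y_t-Y_{t-1})=(1-\chi)\sum_{t=k}^l\chi^tY_t+\chi^{l+1}Y_l-\chi^kY_{k-1}.
\]
Using $Y_t\le X_t$, we obtain
\[
\sum_{t=k}^l\chi^t\ip{g_t}{e_t}\le\big(1+h(1-\chi)\big)\sum_{t=k}^l\chi^tX_t+h(l-k+1)Q+h\chi^l|Y_l|+h|Y_{k-1}| .
\]
Young's inequality gives $h|Y_l|\le\frac14\|e_{l+1}\|_{[l]}^2+h^2Q$ and $h|Y_{k-1}|\le\frac14\|e_k\|_{[k]}^2+h^2Q$. The claim now follows from \eqref{eq:tele}, because $1\le1+h(1-\chi)\le1+h$. \qed
\end{pf}

Suppose that $\chi=e^{-L'/W}$ and $Q$ are deterministic. Take $\vartheta=\theta^*$ and $l=W$ in the lemma. Convexity and $\chi^t\ge e^{-L'}$ yield
\begin{equation}\label{eq:master}
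\Err_T\le C\bigg(\frac{\E\|\theta_k-\theta^*\|_{[k]}^2}{W-k+1}+Q\bigg),
\end{equation}
with $C$ depending only on $L'$ and $\beta_1$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:upper}.} Write $\eta_t=a_t/\sqrt{v_t}+b_t$, where $a_t=\alpha\rho_t$ and $b_t=(1-\rho_t)r_t$. For $t\le W\le T/2$ we have $\rho^t\ge1/4$ and $r_t\ge r_u/2$. Also $\rho\ge e^{-2/W}$ and
\[
r_{t+1}\ge r_t-r_u/T\ge(1-1/W)r_t .
\]
Since $1-\rho_t$ increases, condition \textbf{(V)} gives the hypotheses of Lemma~\ref{lem:regret} with $\chi=e^{-(2+L/2)/W}$ and
\[
Q=\alpha\sqrt L\,\|s\|_1+r_u\|s\|_2^2=(\sqrt L+1)\tau .
\]
Let $\theta^*=u+w$ attain the minimum in \eqref{eq:C}. Since $\eta_t\ge a_t/s$ and $\eta_t\ge b_t$,
\begin{equation}\label{eq:split}
\|\theta^*\|_{[t]}^2\le\frac{2\|u\|_\infty^2\|s\|_1}{a_t}+\frac{2\|w\|_2^2}{b_t}\le\frac2\tau\Big(\frac\alpha{a_t}+\frac{r_u}{b_t}\Big).
\end{equation}

In case (a), $a_1\ge\alpha/8$ and $b_1\ge r_u/4$. Thus \eqref{eq:master} with $k=1$ gives
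\[
\Err_T\le C\Big(\frac1{\tau W}+\tau\Big)\le CW^{-1/2}.
\]

In case (b), we may assume $W\ge27$ by \eqref{eq:init}. Put $k=\lceil W^{2/3}\rceil$, so that $W-k+1\ge2W/3$. By convexity and \eqref{eq:init},
\[
\E\ip{g_t}{\theta_t}\ge\E f(\theta_t)-f(0)\ge-1 .
\]
Lemma~\ref{lem:regret} on the interval $[1,k-1]$ with $\vartheta=0$ therefore gives $\E\|\theta_k\|_{[k]}^2\le Ck$. Moreover, $a_k\ge\alpha/4$, and $1-\rho^k\ge k/(2W)$ implies $b_k\ge r_uk/(4W)$. By \eqref{eq:split},
\[
\E\|\theta_k-\theta^*\|_{[k]}^2\le C\Big(k+\frac W{k\tau}\Big)\le CW^{2/3}.
\]
Now \eqref{eq:master} gives $\Err_T\le CW^{-1/3}$. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:means}(a).} For $t\le W$ we have $\rho_t\in[1/8,1/2]$. The power mean is therefore within a constant factor of $\alpha/\sqrt{v_t}+r_u$, with the constant depending only on $q$. Each of the two terms of $\eta_{t+1}^q$ is at least $e^{-C/W}$ times the corresponding term of $\eta_t^q$. The proof of case (a) above applies with different constants. \qed

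\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:switch}(b).} Take $W=K$, $\beta_1=0$, $v_0=s^2$ and $\beta_2=1-1/(2K)$, so that \textbf{(V)} holds with $L=2$. Put $\tau=K^{-1/2}$, $a=\tau/\|s\|_1$ and $b=\tau/\|s\|_2^2$. At each of the first $K$ steps, toss a fair coin after receiving $g_t$, and use $\eta_t=2a/\sqrt{v_t}$ or $\eta_t=2b$ accordingly. Afterwards, continue the last stage with step size zero.

Define $\|\cdot\|_{[t]}$ using the mean $\bar\eta_t=a/\sqrt{v_t}+b$. The mean of $\eta_t^2$ over the coin is at most $2\bar\eta_t^2$. With $e_t=\theta_t-\theta^*$, it follows that
\[
2\,\E\ip{g_t}{e_t}\le\E\|e_t\|_{[t]}^2-\E\|e_{t+1}\|_{[t]}^2+C\tau .
\]
The vectors $e^{-t/K}/\bar\eta_t$ are nonincreasing. Multiply by $e^{-t/K}$ and sum over $t\le K$. As in \eqref{eq:split}, $\|\theta^*\|_{[1]}^2\le4/\tau$, and therefore $\Err_T\le C/\sqrt K$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:dim}(b).} Let $\phi=\|s\|_1/\|s\|_2\in[1,\sqrt d]$, and let $u,w$ attain the minimum in \eqref{eq:C}. By the triangle inequality and $\max_is_i\le\|s\|_2$,
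\[
\begin{aligned}
\Big(\|s\|_1\sum_is_i(\theta_i^*)^2\Big)^{1/2}&\le\|s\|_1\|u\|_\infty+\sqrt\phi\,\|s\|_2\|w\|_2\le\sqrt\phi,\\
\|s\|_2\|\theta^*\|_2&\le\frac{\sqrt d}\phi\|s\|_1\|u\|_\infty+\|s\|_2\|w\|_2\le\frac{\sqrt d}\phi .
\end{aligned}
\]
We apply \eqref{eq:master} with $k=1$, $W=T$ and $\beta_1=0$. If $\phi\le d^{1/3}$, use Adam with $\epsilon=0$, $v_0=s^2$, $\beta_2=1-1/(2T)$ and $a_t=\tau/\|s\|_1$. Otherwise, use SGD with $b_t=\tau/\|s\|_2^2$. In both cases $\|\theta^*\|_{[1]}^2\le d^{1/3}/\tau$ and $Q\le2\tau$. The choice $\tau=d^{1/6}/\sqrt T$, together with \eqref{eq:init}, proves the claim. \qed

\section{Proofs of the lower bounds}\label{app:B}

We use two standard facts about independent uniform signs.

\begin{lem}\label{lem:signs}
\begin{itemize}
\item[(i)] \emph{\cite{szarek}} If $\xi$ is uniform on $\{\pm1\}^n$, then $\E|\ip\xi\zeta|\ge\|\zeta\|_2/\sqrt2$ for all $\zeta\in\R^n$.
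\item[(ii)] \emph{\cite[Theorem 4.6.1]{vershynin}} There is an absolute integer $c_0\ge1$ with the following property. If $n=c_0T$ and $\xi_1,\dots,\xi_T$ are independent and uniform on $\{\pm1\}^n$, then the event
\[
\mathcal G=\Big\{\tfrac12\sqrt n\,\|\gamma\|_2\le\Big\|\sum_k\gamma_k\xi_k\Big\|_2\le2\sqrt n\,\|\gamma\|_2\ \text{ for all }\gamma\in\R^T\Big\}
\]
has probability at least $1-e^{-T}$.
\end{itemize}
\end{lem}

\subsection*{Three blocks of coordinates}

Given $K$, let $M$ be the smallest power of $4$ with $M\ge2K+2$. Then $M\le16K$. Fix an integer $R\ge2$ and a divisor $n$ of $MR^2$, and put
\[
\delta=\frac1{10M^{3/2}} .
\]
The coordinates form three blocks, of sizes $MR^3$, $MR^2$ and $M$. On these blocks, $s$ takes the values
\[
\sigma_1=\frac1{MR^3},\qquad\sigma_2=\frac1{MR^2},\qquad\sigma_3=\frac1{MR},
\]
respectively. The dimension is at most $2MR^3$, and
\[
\|s\|_1=2+1/R\le3,\qquad\|s\|_2^2=(2+1/R)\sigma_2\le3\sigma_2 .
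\]

Let $h_0,\dots,h_{M-1}$ be the rows of the Kronecker power of $\mathbf 1\mathbf 1^\top-2I_4$ that has order $M$. They are orthogonal sign vectors, and the entries of each sum to $\sqrt M$. We define three families of vectors, each supported on one block:
\begin{itemize}
\item on block 1, $A_j$ is $\sigma_1h_j$ with each entry repeated $R^3$ times;
\item on block 2, $Z(\xi)$ is $\sigma_2\xi$ with each entry repeated $MR^2/n$ times, for $\xi\in\{\pm1\}^n$;
\item on block 3, $B_j$ is $\sigma_3h_j$.
\end{itemize}
The vectors $A_j$ and $B_j$ are mutually orthogonal, and
\begin{equation}\label{eq:norms}
\|A_j\|_2^2=\sigma_1,\qquad\|B_j\|_2^2=\sigma_2,\qquad\ip{Z(\xi)}{Z(\xi')}=\sigma_2\ip\xi{\xi'}/n .
\end{equation}
For $j\in[M-1]$, the \emph{link} $D_j$ is $A_j$ if $j$ is odd and $B_j$ if $j$ is even. Put
\[
z_j(\theta)=\ip{D_j}\theta,\qquad N(\theta)=\E_\xi|\ip{Z(\xi)}\theta| .
\]

Let $u$ equal $1/5$ on block 1 and zero elsewhere. Let $w=(2M\delta/\sigma_2)\sum_jB_j$, where the sum is over the even $j\in[M-1]$. Then $\theta^*=u+w$ satisfies
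\begin{equation}\label{eq:star}
z_j(\theta^*)=2M\delta\ \text{ for all }j\in[M-1],\qquad\ip{B_0}{\theta^*}=0,\qquad\ip{Z(\xi)}{\theta^*}=0 .
\end{equation}
Since $\|w\|_2\le1/(5\sqrt{\sigma_2})$, we have $\mathcal C\le3/5+\sqrt3/5<1$.

\subsection*{Phases}

Every oracle below uses a fresh uniform $\xi_k\in\{\pm1\}^n$ at step $k$. It returns a vector of the form
\begin{equation}\label{eq:form}
g_k=c_k\big(\pm A_i\pm Z(\xi_k)\pm B_{i'}\big)
\end{equation}
for some indices $i,i'$ and a scalar $c_k\in[0,1]$. Thus $|g_k|=c_ks$, and $v_t$ is a multiple of $s^2$. For a sign oracle, $v_t=s^2$. Consequently, $\eta_t$ is constant on each block, and we denote its three values by $\eta_t^{(1)},\eta_t^{(2)},\eta_t^{(3)}$. Algorithm~\ref{alg:generic} gives
\begin{equation}\label{eq:rep}
\theta_t=-\sum_{k<t}\Big(\sum_{l=k}^{t-1}\pi_{l,k}\eta_l\Big)g_k .
\end{equation}
We say that $g_k$ \emph{touches} $j$ if $\ip{D_j}{g_k}\ne0$. By \eqref{eq:rep}, $z_j(\theta_t)=0$ unless $j$ was touched before step $t$.

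The total step applied to $g_k$ on block 2 is measured by
\[
\gamma_{t,k}=c_k\sigma_2\sum_{l=k}^{t-1}\pi_{l,k}\eta_l^{(2)} .
\]
These numbers are nonnegative and nondecreasing in $t$. Write $\gamma_t=(\gamma_{t,k})_{k<t}$. By \eqref{eq:norms},
\begin{equation}\label{eq:zeta}
\ip{Z(\xi)}{\theta_t}=\ip\xi{\zeta_t},\qquad\zeta_t=\frac1n\sum_{k<t}\pm\gamma_{t,k}\xi_k .
\end{equation}
If $n=c_0T$, then Lemma~\ref{lem:signs} shows that on $\mathcal G$, for all $t\le T+1$,
\begin{equation}\label{eq:guard}
\|\gamma_t\|_2\le3\sqrt n\,N(\theta_t),\qquad\|\gamma_t\|_1\le\sqrt n\,\|\gamma_t\|_2,\qquad\|\zeta_t\|_2\le2\|\gamma_t\|_2/\sqrt n .
\end{equation}

Fix $\lambda>0$. We call step $t$ \emph{Adam-like} if $\eta_t^{(3)}\le\lambda\eta_t^{(2)}$, and \emph{SGD-like} if $\sigma_1\eta_t^{(1)}\le\lambda\sigma_2\eta_t^{(2)}$. A \emph{$\lambda$-phase} is an interval of steps of one of the following kinds:
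\begin{itemize}
\item all its steps are Adam-like, in which case the even links are called \emph{slow};
\item all its steps are SGD-like, in which case the odd links are called slow;
\item it consists of one arbitrary step, in which case all links are called slow.
\end{itemize}

\begin{lem}\label{lem:slow}
\begin{itemize}
\item[(i)] Suppose that $j$ is slow in a $\lambda$-phase and was not touched before it. Then for every step $t$ of the phase,
\[
|z_j(\theta_t)|\le\lambda\sum_{k<t:\ g_k\text{ touches }j}\gamma_{t,k}.
\]
\item[(ii)] For a sign oracle, every stage of a hard transition is a $(2/R)$-phase. If $\epsilon=0$, this holds for every oracle of the form \eqref{eq:form}.
\end{itemize}
\end{lem}

\begin{pf}
(i) In a phase of one step, $z_j(\theta_t)=0$. Otherwise, every $k<t$ at which $j$ is touched belongs to the phase, and so does every $l$ with $k\le l<t$. By \eqref{eq:norms} and \eqref{eq:rep}, the contribution of $g_k$ to $z_j(\theta_t)$ has absolute value $c_k\sigma_1\sum_l\pi_{l,k}\eta_l^{(1)}$ for odd $j$, and $c_k\sigma_2\sum_l\pi_{l,k}\eta_l^{(3)}$ for even $j$. For slow $j$, this is at most $\lambda\gamma_{t,k}$.

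(ii) An SGD step is SGD-like because $\sigma_1/\sigma_2=1/R$. Under either hypothesis, the learning rate of an Adam step is a nonnegative multiple of $1/(s+\epsilon)$. If $\epsilon\le\sigma_2$, then $(\sigma_2+\epsilon)/(\sigma_3+\epsilon)\le2/R$, so all Adam steps are Adam-like. If $\epsilon>\sigma_2$, then $(\sigma_2+\epsilon)/(\sigma_1+\epsilon)\le2$, so they are all SGD-like. \qed
\end{pf}

\subsection*{The objective and its oracle}

For parameters $p,\mu\in(0,1]$, define
\begin{equation}\label{eq:f}
\ell_j(\theta)=(2M-j)\delta-z_j(\theta),\qquad f(\theta)=\max\Big\{p\max_{j\in[M-1]}\ell_j(\theta),\ \mu N(\theta)\Big\}.
\end{equation}
This function is convex and nonnegative, and $f(\theta^*)=0$ by \eqref{eq:star}. Also,
\begin{equation}\label{eq:gap}
z_{M-1}(\theta)=0\quad\Longrightarrow\quad f(\theta)\ge pM\delta=\frac p{10\sqrt M}.
\end{equation}

At step $k$, the oracle independently draws $\xi_k$, a uniform sign $\varsigma_k$ and a uniform $U_k\in[0,1]$. It starts from the mean-zero vector $\varsigma_kA_0+Z(\xi_k)+\varsigma_kB_0$ and modifies it as follows.
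\begin{itemize}
\item Suppose that $p\max_j\ell_j(\theta_k)>\mu N(\theta_k)$, and let $j$ be the smallest maximizer. If $U_k\le p$, the component on the block of $D_j$ is replaced by $-D_j$.
\item Suppose that $p\max_j\ell_j(\theta_k)\le\mu N(\theta_k)$. If $U_k\le\mu$, the component $Z(\xi_k)$ is multiplied by the sign of $\ip{Z(\xi_k)}{\theta_k}$, with the sign of zero taken to be $1$.
\end{itemize}
The conditional mean is $-pD_j$ in the first case, and belongs to $\mu\,\partial N(\theta_k)$ in the second. In both cases it belongs to $\partial f(\theta_k)$. We have thus defined a problem in $\mathcal P_{2MR^3}$ with a sign oracle.

\begin{lem}\label{lem:chain}
Suppose that the steps before $t$ split into at most $K$ $\lambda$-phases, and that $M-1$ is touched before step $t$. Then there is $l<t$ such that
\[
\mu N(\theta_l)<2pM\delta\qquad\text{and}\qquad\lambda\sum_{k<l}\gamma_{l,k}\mathbf 1\{U_k\le p\}\ge\delta .
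\]
\end{lem}

\begin{pf}
Follow the largest index touched so far, starting from $0$. Since $M-1>2K$, there is a phase during which it increases from some $j_0$ to more than $j_0+2$. Choose $j\in\{j_0+1,j_0+2\}$ that is slow in this phase. Let $l$ be the first step at which an index $j'>j$ is touched. This step lies in the phase, and $z_{j'}(\theta_l)=0$.

By the definition of the oracle,
\[
\mu N(\theta_l)<p\,\ell_{j'}(\theta_l)\le2pM\delta\qquad\text{and}\qquad\ell_j(\theta_l)\le\ell_{j'}(\theta_l).
\]
The second inequality gives $z_j(\theta_l)\ge(j'-j)\delta\ge\delta$. A link can be touched at step $k$ only if $U_k\le p$, so Lemma~\ref{lem:slow}(i) completes the proof. \qed
\end{pf}

\begin{lem}\label{lem:main}
Let $p=\mu=1$, $n=c_0T$ and $\lambda\le1/(7nM)$. On $\mathcal G$, every run of Algorithm~\ref{alg:generic} that splits into at most $K$ $\lambda$-phases satisfies $f(\theta)\ge1/(10\sqrt M)$ for all $\theta\in\operatorname{span}\{\theta_1,\dots,\theta_{T+1}\}$.
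\end{lem}

\begin{pf}
If $M-1$ were touched, Lemma~\ref{lem:chain} and \eqref{eq:guard} would give a step $l$ with
\[
\delta\le\lambda\|\gamma_l\|_1\le3\lambda nN(\theta_l)\le6\lambda nM\delta<\delta .
\]
Hence $z_{M-1}$ vanishes on all iterates, and therefore on their span. Now apply \eqref{eq:gap}. \qed
\end{pf}

We can now prove the lower bounds of Sections~\ref{S:4} and \ref{S:5}.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:switch}(a).} Take $p=\mu=1$, $n=c_0T$, $R=14nM$ and $\lambda=2/R$. Lemmas~\ref{lem:slow}(ii) and \ref{lem:main} give the bound $1/(10\sqrt M)\ge1/(40\sqrt K)$ on $\mathcal G$. The dimension is at most $2MR^3\le CK^4T^3$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:dim}(a).} Use \eqref{eq:f} with
\[
n=1,\quad R=\Big\lfloor\Big(\frac d{2M}\Big)^{1/3}\Big\rfloor,\quad\lambda=\frac2R,\quad\mu=\frac1{4\sqrt T},\quad p=\min\Big\{1,\frac1{\sqrt{20\lambda MT}}\Big\}.
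\]
Since $d\ge256K\ge16M$, we have $R\ge2$, and the dimension is at most $d$. Fix $t\le T+1$. For a scheduled transition the numbers $\gamma_{t,k}$ are deterministic. Put $\Gamma=\|\gamma_t\|_1$.

Suppose first that $\Gamma\le\delta/(2\lambda p)$. By Markov's inequality,
\[
\lambda\sum_{k<t}\gamma_{t,k}\mathbf 1\{U_k\le p\}<\delta
\]
with probability at least $1/2$. Since $\gamma_{l,k}\le\gamma_{t,k}$ for $l\le t$, Lemma~\ref{lem:chain} shows that on this event $M-1$ is not touched before step $t$. By \eqref{eq:gap}, $\E f(\theta_t)\ge pM\delta/2$.

Suppose next that $\Gamma>\delta/(2\lambda p)$. As $n=1$, we have $N(\theta_t)=|\sum_{k<t}\gamma_{t,k}\tilde\xi_k|$, where the signs $\tilde\xi_k$ equal $\xi_k$ unless $U_k\le\mu$. By Lemma~\ref{lem:signs}(i),
\[
\E N(\theta_t)\ge\frac{\|\gamma_t\|_2}{\sqrt2}-2\mu\Gamma\ge\Big(\frac1{\sqrt2}-\frac12\Big)\frac\Gamma{\sqrt T}\ge\frac\Gamma{5\sqrt T}.
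\]
Using $p^2\le1/(20\lambda MT)$, we conclude that
\[
\E f(\theta_t)\ge\mu\,\E N(\theta_t)\ge\frac\Gamma{20T}\ge\frac\delta{40\lambda pT}\ge\frac{pM\delta}2 .
\]

In both cases $\E f(\theta_t)\ge p/(20\sqrt M)$. The theorem follows from $R\ge\frac12(d/(2M))^{1/3}$ and $M\le16K$. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:length}.} We use the problem of Theorem~\ref{thm:switch}(a) for a value $K\le T$ chosen below. For every such value, $R\le224c_0T^2$. Write $\eta_t=a_t/s+b_t$ and $\psi_t=\sigma_2b_t/a_t$. Then
\[
\frac{\eta_t^{(3)}}{\eta_t^{(2)}}=\frac{1/R+\psi_t}{1+\psi_t},\qquad\frac{\sigma_1\eta_t^{(1)}}{\sigma_2\eta_t^{(2)}}=\frac{1+\psi_t/R}{1+\psi_t}.
\]
For $\lambda=2/R$, step $t$ is therefore Adam-like if $\psi_t\le1/R$, and SGD-like if $\psi_t\ge R$.

For $t\le t'\le T-1$ we have $r_{t'}\ge r_u/T\ge r_t/T$, and hence
\[
\psi_{t'}\ge\psi_t\,e^{(t'-t)/W}/T .
\]
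Let $t_0$ be the first step with $\psi_{t_0}>1/R$; if there is none, the run is a single phase. The steps before $t_0$ are Adam-like, and the steps $t'$ with $t_0+W\log(R^2T)\le t'\le T-1$ are SGD-like. Treating every other step as a phase of its own, we obtain at most
\[
\lceil W\log(R^2T)\rceil+3\le C_1W\log(2T)
\]
phases, where $C_1$ is absolute. Every run also splits into $T$ phases of one step. Choose $K=\min\{T,\lceil C_1W\log(2T)\rceil\}$. Lemma~\ref{lem:main} and $\mathbb P(\mathcal G)\ge1/2$ give $\Err_T\ge1/(80\sqrt K)$. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:means}(b) and (c).} Take $K=2$, so that $M=16$. Take $p=\mu=1$, $n=c_0T$ and $\lambda=1/(7nM)$. By Lemma~\ref{lem:main} and $\mathbb P(\mathcal G)\ge1/2$, it suffices to split the run into at most two $\lambda$-phases.

For (b), let $R=\lambda^{-2}$. If $q=0$, then $\eta_t$ is a positive multiple of $s^{-\rho_t}$. If $q<0$, it is a positive multiple of $(s^{|q|}+\epsilon_t)^{-1/|q|}$, where
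\[
\epsilon_t=\frac{1-\rho_t}{\rho_t}\Big(\frac\alpha{r_t}\Big)^{|q|}
\]
is nondecreasing. In both cases $\eta_t^{(3)}/\eta_t^{(2)}$ is nondecreasing in $t$, so the Adam-like steps form an initial interval. Moreover, $\sigma_1\sigma_3=\sigma_2^2$ implies
\[
\eta_t^{(1)}\eta_t^{(3)}\le\big(\eta_t^{(2)}\big)^2 .
\]
This is an equality for $q=0$, and follows from the Cauchy--Schwarz inequality for $q<0$. A step that is not Adam-like thus has $\eta_t^{(1)}\le\eta_t^{(2)}/\lambda$. It is SGD-like because $\sigma_1/\sigma_2=\lambda^2$. The dimension is at most $CT^6$.

For (c), let $R=\lceil\Lambda\rceil/\lambda$. Since $\eta_t^{(1)}\le\Lambda\eta_t^{(2)}$, every step is SGD-like. The dimension is at most $C\Lambda^3T^3$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:svr}.} Use the three blocks with $n=c_0T$, $R=14nM$ and $\lambda=2/R$. Put
\[
\omega=\sqrt{2\log(20T)},\qquad\kappa=\frac1{48\omega},\qquad\Delta=\kappa\delta .
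\]
To generate an example, independently draw a uniform type $i\in\{0,\dots,M-2\}$, a uniform $\xi\in\{\pm1\}^n$ and a uniform sign $\varsigma$. Set
\[
(x,y)=
\begin{cases}
\big(D_1+\varsigma B_0+Z(\xi),\ 2M\delta\big), & i=0,\\
\big(\kappa(D_{i+1}-D_i+Z(\xi)),\ 0\big), & i\ge1 .
\end{cases}
\]
By \eqref{eq:star}, $y=\ip x{\theta^*}$ and $f(\theta^*)=0$. The gradients have the form \eqref{eq:form} with $c_k\in\{0,\kappa,1\}$. The problem therefore belongs to $\mathcal P_d$ with $d\le CK^4T^3$.

We need two lower bounds on the risk. For a symmetric random variable $X$ and a number $r$, we have $\E|r+X|\ge\E|X|$. The examples of type $0$ thus give
\begin{equation}\label{eq:svr1}
f(\theta)\ge\big(N(\theta)-\Delta\big)/M .
\end{equation}
If $z_{M-1}(\theta)=0$, then Jensen's inequality in $(\xi,\varsigma)$ and the triangle inequality give
\begin{equation}\label{eq:svr2}
f(\theta)\ge\frac1M\Big(\kappa|2M\delta-z_1|+\kappa\sum_{i=1}^{M-2}|z_{i+1}-z_i|-(M-1)\Delta\Big)\ge\Delta .
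\end{equation}

The vector $\zeta_l$ in \eqref{eq:zeta} is independent of $\xi_l$. By Hoeffding's inequality and a union bound, the event
\[
\mathcal H=\big\{|\ip{\xi_l}{\zeta_l}|\le\omega\|\zeta_l\|_2\ \text{ for all }l\in[T]\big\}
\]
has probability at least $1-2Te^{-\omega^2/2}=9/10$. Hence $\mathbb P(\mathcal G\cap\mathcal H)\ge1/2$.

Work on $\mathcal G\cap\mathcal H$, and suppose that $f(\theta_t)<\Delta/M$ for some $t\le T+1$. Then $N(\theta_t)<2\Delta$ by \eqref{eq:svr1}. By \eqref{eq:guard} and the monotonicity of $\gamma_{l,k}$ in $l$, every $l<t$ satisfies $\|\gamma_l\|_2\le6\sqrt n\,\Delta$. Consequently,
\begin{equation}\label{eq:svr3}
\lambda\|\gamma_l\|_1\le6\lambda n\Delta\le\frac\delta4,\qquad|\ip{Z(\xi_l)}{\theta_l}|\le12\omega\Delta=\frac\delta4 .
\end{equation}

Consider a stage, restricted to the steps before $t$. It is a $\lambda$-phase by Lemma~\ref{lem:slow}(ii). Let $j_0$ be the largest index touched before it, or $0$ if there is none, and assume inductively that $j_0$ is at most twice the number of earlier stages. Let $j\in\{j_0+1,j_0+2\}$ be slow. We claim that no index larger than $j$ is touched during the stage.

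At the first step $l$ violating the claim, the example would have a type $i\ge j$ and a nonzero gradient. At this step $z_{j'}(\theta_l)=0$ for all $j'>j$, while $|z_j(\theta_l)|\le\delta/4$ by Lemma~\ref{lem:slow}(i) and \eqref{eq:svr3}. The residual of the example therefore has absolute value at most $\kappa(\delta/4+\delta/4)<\Delta$. Its gradient is zero, a contradiction.

Each stage thus raises the largest touched index by at most two. Since $2K<M-1$, we have $z_{M-1}(\theta_t)=0$, and \eqref{eq:svr2} contradicts $f(\theta_t)<\Delta/M$. On $\mathcal G\cap\mathcal H$ we conclude that
\[
\min_{t\le T+1}f(\theta_t)\ge\frac\Delta M=\frac1{480\,\omega M^{5/2}}\ge\frac c{K^{5/2}\sqrt{\log(2T)}} .
\]
\qed

\end{document}
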